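# Low-Weight Approximation of Halfspaces on Sparse Inputs via Post-Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large integer weights must be to approximate a linear classifier on Boolean inputs with about $k$ active features. One argument covers both the uniform distribution on a Hamming ball and every product distribution, with no restriction on the biases. In both settings, every halfspace agrees with probability $1-\varepsilon$ with a halfspace whose integer weights are at most $\sqrt k\cdot\exp(\tilde O(\varepsilon^{-1/2}))$. For every $k\ge3$, some halfspaces require $\Omega(\sqrt k)\cdot\exp(\Omega(\varepsilon^{-1/2}))$. Up to logarithmic factors in the exponent, this closes the gap left by Long and Servedio between the upper bound $k^{O(k/\varepsilon)}$ and a lower bound exponential in $\varepsilon^{-1/(k-1)}$. The approximator keeps a base score and recomputes a linear correction to it, using a linear program with only $\tilde O(\varepsilon^{-1/2})$ shared parameters.

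## 1 Introduction

The size of the integer weights of a linear classifier controls its margin, the mistake bound of the Perceptron algorithm, and the precision needed to store it. Representing a halfspace exactly on $\{0,1\}^n$ takes weights $n^{\Theta(n)}$ in the worst case (Muroga et al., 1961; Håstad, 1994). Allowing errors on an $\varepsilon$ fraction of the cube reduces this to $\sqrt n\,(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$ (Servedio, 2007; De et al., 2014).

Text and categorical data look very different from the uniform cube, because few of their many features are active at once. Long and Servedio (2014) therefore studied the Hamming ball of radius $k$. They showed that weights $k^{O(k/\varepsilon)}$ suffice, independently of $n$, and that for fixed $k\ge3$ weights exponential in $\varepsilon^{-1/(k-1)}$ are necessary. This left two questions open: which power of $1/\varepsilon$ belongs in the exponent, and whether the superexponential dependence on $k$ is needed. For product distributions with arbitrary biases, we know of no earlier bound of the form $\mathrm{poly}(n)\cdot F(\varepsilon)$.

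We answer both questions and obtain the same answer for product distributions. The plan resembles the work of Xian and Zhao (2024) on fair classification. They express a constrained classifier as a base score plus a linear correction in a few features. The correction comes from a linear program whose many individual variables can be eliminated in favor of a few shared parameters, and a random perturbation handles ties. We work with a different constraint, namely small integer weights, without invoking their theorems. The main work is to show that $\tilde O(\varepsilon^{-1/2})$ shared parameters are enough.

Section 1.1 gives the setup and results, and Section 1.2 reviews earlier work. Section 2 proves the representation result behind the post-processing. Section 3 applies it to both input settings and discusses tightness.

### 1.1 Preliminaries and Main Results

A halfspace is a function $f(x)=\mathbf 1[s(x)>0]$ on $\{0,1\}^n$, where $s(x)=w_0+\sum_{i=1}^n w_ix_i$. If the coefficients are integers, its *weight* is $\max_{i\ge1}|w_i|$. A halfspace $h$ is an *$\varepsilon$-approximator* of $f$ under a distribution $P$ if $P(h(X)\ne f(X))\le\varepsilon$. Feature $i$ is *active* in $x$ if $x_i=1$, and $|x|$ counts the active features.

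**Definition 1 (Sparse Inputs).** We consider two settings.

- *Ball setting.* $P$ is uniform on $B_k=\{x:|x|\le k\}$, for an integer $1\le k\le n/3$.
- *Product setting.* The features are independent with arbitrary means $p_i$, and $k\ge\max\{1,\sum_i\min(p_i,1-p_i)\}$.

Complementing a feature does not change the weight, so we assume $p_i\le1/2$. Every product distribution is covered by taking $k=n$.

Throughout, $\varepsilon$ is below a sufficiently small absolute constant, all implied constants are absolute, and
$$\ell=\ln(1/\varepsilon),\qquad \kappa=\lceil10\ell\rceil,\qquad \lambda=32\kappa^2 .$$

Apart from textbook facts, the proofs use one published result. For independent real random variables $Z_l$ with independent copies $Z_l'$, Esseen (1968) proved that
$$\sup_b\Pr\Big(\Big|\sum_lZ_l-b\Big|\le1\Big)\le O(1)\cdot\Big(\sum_l\mathbb E\min\{1,(Z_l-Z_l')^2\}\Big)^{-1/2}.\tag{1}$$

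**Main Results.** Theorems 2 and 3 show that for every $k\ge3$, in both settings, the worst-case weight needed for $\varepsilon$-approximation is
$$\sqrt k\cdot\exp\big(\tilde\Theta(\varepsilon^{-1/2})\big),$$
where the tilde hides powers of $\log(1/\varepsilon)$ only. Equivalently, each weight needs $\frac12\log_2k+\tilde\Theta(\varepsilon^{-1/2})$ bits. The power of $1/\varepsilon$ is the same for all $k\ge3$.

*Table 1: Worst-case weight of an $\varepsilon$-approximator.*

| Setting | Upper bound | Lower bound |
|---|---|---|
| Ball (Long and Servedio, 2014) | $k^{O(k/\varepsilon)}$ | exponential in $\varepsilon^{-1/(k-1)}$, for fixed $k$ |
| Ball (this paper) | $\sqrt k\,e^{O(\varepsilon^{-1/2}\ell^9)}$ | $\Omega(\sqrt k)\,e^{\Omega(\varepsilon^{-1/2})}$ |
| Product (this paper) | $\sqrt k\,e^{O(\varepsilon^{-1/2}\ell^9)}$ | $\Omega(\sqrt k)\,e^{\Omega(\varepsilon^{-1/2})}$ |

The exponent $1/2$ has a simple source. Comparisons between two weights cannot force exponential growth, but comparisons among three can. If the weights are spread over $L$ scales, three active features fall on neighboring scales with probability about $L^{-2}$. So roughly $\varepsilon^{-1/2}$ scales can matter. The upper bound shows that no other arrangement of the weights does substantially better.

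### 1.2 Related Work

**Sparse Inputs.** Long and Servedio (2014) is the closest work. The contrast between two and three active features appears in their exact bounds, and their lower bound for $k=3$ already has exponent $1/2$. Our preliminary rounding to quantiles, and the geometrically growing weights in our lower bound, follow their approach.

**Dense Inputs.** Diakonikolas and Servedio (2013) extend low-weight approximation from the uniform cube to product distributions with constant biases. De et al. (2014) derive their bound on the uniform cube from a robust form of Chow's theorem, which Diakonikolas and Kane (2019) extend to polynomial threshold functions. Proposition 1 shows that robust Chow fails for sparse product distributions. In contrast, noise sensitivity bounds do extend to all product distributions (Blais et al., 2010).

**Techniques.** Bounding weights at a vertex of a linear program goes back to Muroga et al. (1961). The half-integrality used in Lemma 1 is classical; see Hochbaum et al. (1993). Lemma 2 is a weighted, multiscale relative of the bound of Shkredov and Yekhanin (2011) on the additive dimension of popular differences, which also uses cycles in a labeled graph. Lemma 3(b) is a simple inverse Littlewood–Offord statement in the spirit of Arak (1980) and Tao and Vu (2009).

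## 2 Low-Weight Classifier as a Post-Processing

This section uses only one property of the input distribution, which we verify in Section 3.1.

**Assumption 1 (Insertion).** There are *intensities* $\nu_i\ge0$ and distributions $P=P_0,P_1,P_2,\dots$ on $\{0,1\}^n$ such that $P_j(x+e_i)\le\nu_iP_{j+1}(x)$ for all $j$, whenever $x_i=0$.

Write $\nu(S)=\sum_{i\in S}\nu_i$. Iterating the assumption and summing over $x$ gives
$$P_j(X_i=1\text{ for all }i\in S)\le\prod_{i\in S}\nu_i.\tag{2}$$

**Theorem 1 (Representation).** *Under Assumption 1, let $T\subseteq[n]$ satisfy $\nu(T)\le\lambda$, and let*
$$t(x)=\langle c(x),a\rangle+\sum_{i\in T}w_ix_i,$$
*where $a\in\mathbb R^d$, $a_1>0$, and $c(x)\in\mathbb Z^d$ does not depend on the coordinates in $T$. Suppose that $d$, $\max_x\|c(x)\|_1$, and the number of distinct $w_i$ are all at most $\varepsilon^{-5}$.*

*Then $a$ and $w$ can be replaced by integer vectors $a'$ and $w'$, with $a_1'\ge1$ and all entries at most $\exp(O(d\ell+\varepsilon^{-1/2}\ell^8))$ in absolute value, such that the resulting score $t'$ satisfies*
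$$P\big(t(X)\ne0\text{ and }t(X)t'(X)\le0\big)\le3\lambda\varepsilon .$$

Section 2.1 builds the linear program for $a'$ and $w'$. Section 2.2 bounds its number of shared parameters.

### 2.1 Deriving the Linear Program

The program has the following form. The number $M$ of individual variables does not enter the exponent of the bound. The proof is in Appendix A.

**Lemma 1 (Elimination).** *Consider a finite feasible system $Av+B\gamma\ge b$ in $v\in\mathbb R^M$ and $\gamma\in\mathbb R^m$, with $M,m\ge1$. Suppose $A$ and $B$ are integer matrices, each row of $A$ has $\ell_1$ norm at most $2$, the entries of $B$ have absolute value at most $K$, where $K\ge1$, and $b$ has entries in $\{0,1\}$. Then there is an integer solution with entries at most $(10mMK)^{m+1}$ in absolute value.*

*Proof of Theorem 1.* Let $A(x)$ be the set of features in $T$ that are active in $x$. Let $M$ be the number of distinct $w_i$, taking $M=1$ if $T$ is empty. Set $R=3\lambda$ and $\alpha=\sqrt\varepsilon$. By (2), $\mathbb E\,2^{|A(X)|}\le e^\lambda$, so
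$$P(|A(X)|>R)\le\varepsilon.\tag{3}$$

Suppose real values are attached to some features in $T$. A *$\delta$-grid* is a subset of these values, including the smallest and the largest, such that the features with values strictly between two consecutive grid points have total intensity at most $\delta$. We call these open intervals *cells*. A left-to-right scan gives a $\delta$-grid with at most $\lambda/\delta+2$ points.

We will extend $a$ to a vector $\gamma$ of *shared parameters*. A *bracket* for $i\in T$ is a pair of integer linear forms in $\gamma$ whose values enclose $w_i$. Given an input with $t(x)\ne0$, the *unfavorable end* of a bracket is its lower end if $t(x)>0$, and its upper end otherwise.

Call $x$ *certified* if all but at most two of the weights in $A(x)$ can be replaced by unfavorable ends while the score keeps its strict sign. We construct at most two brackets per feature so that almost every input with $t(x)\neq 0$ is certified.

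**Step 1: Coarse brackets.** Add the points of an $\alpha$-grid for $(w_i)_{i\in T}$ to $\gamma$. Bracket each $w_i$ by its nearest grid points $\mathrm{lo}_i\le w_i\le\mathrm{hi}_i$, and let $g_i=\mathrm{hi}_i-\mathrm{lo}_i$. Thus $g_i=0$ when $w_i$ is a grid point. Order $T$ by decreasing $g_i$, breaking ties by index.

Consider $x$ with $t(x)\ne0$ and $|A(x)|\le R$. Replace every weight in $A(x)$ except the first two by its unfavorable coarse end. If the strict sign is kept, $x$ is certified. Otherwise call $x$ *hard*.

**Step 2: A hard input has three critical features.** For an input $x$ with $|A(x)|<R$, a *hybrid* is a number obtained from $t(x)$ by replacing the weights in a final segment of $A(x)$ either all by $\mathrm{lo}$ or all by $\mathrm{hi}$. The segment may be empty. There are at most $2R$ hybrids.

Let $N(x)$ consist of those $i\in T\setminus A(x)$ with $g_i>0$ that satisfy at least one of the following:

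- (a) some $j\in A(x)$ has $0<g_j\le g_i$ and $|t(x)+w_i|\le Rg_j$;
- (b) some hybrid $h$ of $x$ has $-h\in[\mathrm{lo}_i,\mathrm{hi}_i]$.

Set $N(x)=\emptyset$ if $|A(x)|\ge R$.

For each $j$, condition (a) places $w_i$ in a cell of length at least $g_j$ that meets a fixed interval of length $2Rg_j$. There are at most $2R+2$ such cells. For each $h$, condition (b) allows at most two cells. Hence
$$\nu(N(x))\le R(2R+2)\alpha+4R\alpha\le\beta:=8R^2\alpha.\tag{4}$$

Call $i\in A(x)$ *critical* in $x$ if $i\in N(x-e_i)$. We claim that every hard input has at least three critical features.

Suppose $t(x)>0$; the other case is symmetric. List $A(x)$ in order as $i_1,i_2,\dots$, and round the weights down one at a time, starting from the last. Since $x$ is hard, the score first becomes nonpositive at some $i_j$ with $j\ge3$. At that moment, the other terms sum to a hybrid $h$ of $x-e_{i_j}$, and
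$$h+w_{i_j}>0\ge h+\mathrm{lo}_{i_j}.$$
So $g_{i_j}>0$, and $i_j$ is critical by (b). Moreover, $t(x)\le\sum_{l\ge j}g_{i_l}\le Rg_{i_j}$. Therefore $i_1$ and $i_2$ are critical by (a), with $i_j$ as the comparison feature.

**Step 3: The precision that each weight needs.** For $u\in T$, let $\rho_u$ be the least $\rho$ such that
$$P_1\big(x:\ x_u=0,\ x+e_u\text{ is hard},\ |t(x+e_u)|\le\rho\big)\ge\varepsilon,\tag{5}$$
with $\rho_u=\infty$ if there is none. Hard inputs have nonzero score, so $\rho_u>0$. By Assumption 1 and minimality,
$$P\big(X\text{ is hard and }|t(X)|<\rho_u\text{ for some }u\in A(X)\big)\le\sum_{u\in T}\nu_u\varepsilon\le\lambda\varepsilon.\tag{6}$$

Process the features with finite $\rho_u$ in nondecreasing order of $\rho_u$, building a set $U$. At feature $u$, look for an integer combination $q_u$ of the weights of the features already in $U$, with coefficients of $\ell_1$ norm at most $2M$, such that
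$$|w_u-q_u|\le2M\rho_u.\tag{7}$$
If there is none, put $u$ in $U$ and set $q_u=w_u$. Add the weights of the features in $U$ to $\gamma$. Lemma 2 below shows that $|U|=O(\varepsilon^{-1/2}\ell^7)$.

**Step 4: Fine brackets.** Take an $\alpha$-grid for the finite values $\rho_u$. Add each of its points, divided by $2R$, to $\gamma$. Let $\rho_u^+$ be the least grid point that is at least $\rho_u$, and let $\eta_u=\rho_u^+/(2R)$. The fine bracket of $u$ is
$$[\,q_u+z_u\eta_u,\ q_u+(z_u+1)\eta_u\,],\qquad z_u=\lfloor(w_u-q_u)/\eta_u\rfloor .$$
By (7), $|z_u|\le4MR+1$. By (2),
$$P(\text{three features of }A(X)\text{ have their }\rho\text{-values in one cell})\le\sum_{\text{cells}}\nu(\text{cell})^3\le\alpha^2\lambda=\lambda\varepsilon.\tag{8}$$

Let $x$ be a hard input outside the events in (6) and (8). Every $u\in A(x)$ has $\rho_u\le|t(x)|$. If $\rho_u^+>|t(x)|$, then $\rho_u$ lies in the cell containing $|t(x)|$, so this happens for at most two active features. All other active features have fine brackets of length at most $|t(x)|/(2R)$. Replacing their weights changes the score by at most $|t(x)|/2$. Thus $x$ is certified.

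**Step 5: The program.** Use one variable for each shared parameter and one for each distinct weight. Impose three kinds of constraints:

1. each weight variable lies in the brackets of the features having that weight;
2. for each certified input, the rounded score in its certificate, multiplied by $\operatorname{sign}t(x)$, is at least $1$;
3. the variable for $a_1$ is at least $1$.

A sufficiently large multiple of the original values is feasible. Every feasible solution gives the correct strict sign on every certified input.

Each row has $\ell_1$ norm at most $2$ in the weight variables, and its other coefficients are integers of size $\varepsilon^{-O(1)}$. The number of shared parameters is at most
$$d+2(\lambda/\alpha+2)+|U|=d+O(\varepsilon^{-1/2}\ell^7).$$
Lemma 1 gives an integer solution of the stated size. Adding (3), (6) and (8) gives the error bound. ∎

### 2.2 Bounding the Number of Shared Parameters

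**Lemma 2 (Few Independent Weights).** $|U|\le2\lambda\beta\log_2(2M)/\varepsilon=O(\varepsilon^{-1/2}\ell^7)$.

*Proof.* Fix an input $x_0$. A *witness* at $x_0$ is a triple $(u,y,z)$ of distinct features in $T$, all inactive in $x_0$, such that:

- $u\in U$;
- the input $x=x_0+e_u+e_y+e_z$ is hard and satisfies $|t(x)|\le\rho_u$;
- both $y$ and $z$ are critical in $x$.

Give this witness mass $\nu_y\nu_z$, and let $W(x_0)$ be the total mass of the witnesses at $x_0$.

We first bound $W$ from below on average. For $u\in U$, every hard input counted in (5) has two critical features other than $u$. Removing them and applying Assumption 1 twice gives
$$\varepsilon\le\sum_{x_0}P_3(x_0)\sum_{(y,z):\ (u,y,z)\text{ is a witness at }x_0}\nu_y\nu_z .$$
Summing over $u$ gives $\varepsilon|U|\le\mathbb E_{P_3}W$. It remains to show that $W(x_0)\le2\lambda\beta\log_2(2M)$ for every $x_0$.

Form a bipartite multigraph on two copies of the set of distinct weights. Each witness $(u,y,z)$ contributes an edge labeled $u$, from $w_y$ on the left to $w_z$ on the right. Since $c$ does not depend on the coordinates in $T$, this edge satisfies
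$$|t(x_0)+w_u+w_y+w_z|\le\rho_u.\tag{9}$$
Insert the edges in rounds, one label per round, in the order in which $U$ was built.

An edge labeled $u$ must join two different components of the graph from earlier rounds. Otherwise its endpoints are joined by a path with earlier labels $u_1,\dots,u_L$, where $L\le2M-1$ is odd. Take the alternating sum of the expressions in (9) around the resulting cycle. The vertex values and $t(x_0)$ cancel, leaving
$$|w_u-(w_{u_1}-w_{u_2}+\dots+w_{u_L})|\le(L+1)\rho_u\le2M\rho_u .$$
Then $u$ would not have been put in $U$, a contradiction.

Charge the witness $(u,y,z)$ to the left copy of feature $y$ if, before round $u$, the component of its left endpoint has no more vertices than that of its right endpoint. Otherwise charge it to the right copy of $z$. The component of the charged endpoint at least doubles during the round. So each copy of a feature is charged in at most $\log_2(2M)$ rounds.

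For fixed $u$ and $y$, every witness has $z\in N(x_0+e_u+e_y)$. By (4), the left copy of $y$ receives mass at most $\nu_y\beta$ in one round. The same holds on the right. Summing over both copies of $T$ proves the bound on $W(x_0)$. ∎

## 3 Post-Processing for Small Weights

We now reduce an arbitrary halfspace to the form required by Theorem 1.

**Theorem 2 (Upper Bound).** *In either setting of Definition 1, every halfspace has an $\varepsilon$-approximator of weight at most $\sqrt k\cdot\exp(O(\varepsilon^{-1/2}\log^9(1/\varepsilon)))$.*

The reduction uses the following lemma. A *signed sum* of a list of numbers is a linear combination with coefficients in $\{0,\pm1\}$.

**Lemma 3 (Decomposition).** *Let $\nu_i=2k/n$ in the ball setting and $\nu_i=2p_i$ in the product setting, so that $\nu([n])\le2k$.*

*(a) Assumption 1 holds, and $\operatorname{Var}\langle v,X\rangle\le2\sum_i\nu_iv_i^2$ for all $v\in\mathbb R^n$. In the ball setting, also $\mathbb E(k-|X|)\le1$.*

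*(b) Suppose $P(|s(X)|\le1)\ge\varepsilon$. Then there is a number $\bar w$, equal to $0$ in the product setting, such that*
$$\sum_j\nu_j\min\{1,(w_j-\bar w)^2\}=O(\varepsilon^{-2}).\tag{10}$$
*There is also a list $b$ of at most $\kappa$ numbers such that $\nu(T)\le\lambda$, where*
$$T=\{j:\ w_j-\bar w\text{ is at distance more than }2\text{ from every signed sum of }b\}.$$

**Construction.** Let $f=\mathbf 1[s>0]$.

1. *Normalization.* Lower $w_0$ slightly so that $f$ is unchanged and $s$ never vanishes. Rescale $s$ so that
$$P(|s|<1)<\varepsilon\le P(|s|\le1).$$

2. *Base score.* Apply Lemma 3(b). For $j\notin T$, write $w_j=\bar w+\langle C_j,b\rangle+r_j$, where $C_j$ has entries in $\{0,\pm1\}$ and $|r_j|\le2$. Choose $C_j=0$ whenever $|w_j-\bar w|\le2$. Define
$$r(x)=\sum_{j\notin T}r_j(x_j-\mathbb EX_j),\qquad C(x)=\sum_{j\notin T}C_jx_j .$$
Let $Z(x)=\sum_{j\notin T}x_j-k$ in the ball setting, and $Z(x)=0$ in the product setting. For a constant $s_0$,
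$$s(x)=r(x)+s_0+\bar wZ(x)+\langle C(x),b\rangle+\sum_{i\in T}w_ix_i .$$

3. *Preliminary rounding.* Round each $w_i$, $i\in T$, down to the nearest point $\tilde w_i$ of an $\varepsilon$-grid. Call the resulting score $\tilde s$.

4. *Post-processing.* Let $J(x)$ be a nearest integer to $4r(x)$, and let $\xi$ be an independent uniform sign. Set
$$a=(1/4,\ s_0,\ \bar w,\ b),\qquad c(x,\xi)=(J(x)+2\xi,\ 1,\ Z(x),\ C(x)).$$
Replace $c$ by $0$ wherever $\|c\|_1>\varepsilon^{-5}$. Apply Theorem 1 with the weights $\tilde w_i$, treating $\xi$ as an extra feature outside $T$ of intensity $1$. This gives integers $a'=(a_1',s_0',\bar w',b')$ and $w_i'$.

5. *Output.* Let $Q=\lceil2\sqrt{k/\varepsilon}\rceil$. For $j\notin T$, let $z_j$ be a nearest integer to $4Qr_j$. Let $z_0$ be a nearest integer to $-\sum_{j\notin T}z_j\mathbb EX_j$, and put $\hat J(x)=(z_0+\sum_{j\notin T}z_jx_j)/Q$. Return $\mathbf 1[Q\hat s>0]$, where
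$$\hat s(x)=a_1'\hat J(x)+s_0'+\bar w'Z(x)+\langle C(x),b'\rangle+\sum_{i\in T}w_i'x_i .$$

The base score $r$ is only rescaled and rounded. The linear program recomputes everything else. The perturbation $\xi$ makes the program leave enough margin to absorb the final rounding.

### 3.1 Instantiations of the Framework

We prove Lemma 3(a) here and defer part (b) to Appendix B.

**Product Distributions.** Take $P_j=P$ for all $j$. Activating feature $i$ multiplies the probability of an input by $p_i/(1-p_i)\le\nu_i$. The variance bound follows from independence.

**Hamming Balls.** Take $P_j$ uniform on $B_{\max(k-j,0)}$. Comparing binomial coefficients term by term gives, for $1\le h\le k$,
$$\frac{|B_{h-1}|}{|B_h|}\le\frac{k}{n-k+1}\le\min\Big\{\frac12,\frac{2k}n\Big\}.$$
This proves Assumption 1. It also gives
$$P(k-|X|\ge j)\le2^{-j}\quad\text{for integers }j\ge0,\tag{11}$$
so $\mathbb E(k-|X|)\le1$ and $\operatorname{Var}|X|\le3$.

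By exchangeability, the covariance matrix of $X$ has eigenvalue $\operatorname{Var}|X|/n$ in the all-ones direction and a single eigenvalue on its orthogonal complement. The trace is at most $k$, so the latter eigenvalue is at most $k/(n-1)$. Both are at most $4k/n=2\nu_i$. ∎

### 3.2 Error Analysis

*Proof of Theorem 2.* The affine function $Q\hat s$ has integer coefficients. Since $d=O(\ell)$ and $|z_j|\le8Q+1$, its weight is at most $\sqrt k\exp(O(\varepsilon^{-1/2}\ell^8))$. We exclude five events.

1. **$|s(X)|<1$.** This has probability less than $\varepsilon$.

2. **$s(X)\ge1>\tilde s(X)$.** Round the active weights in $T$ in index order. Let $i$ be the feature at which the score falls below $1$, and let $h$ be the sum of the other terms at that moment. Then $\tilde w_i<1-h\le w_i$, so $w_i$ lies in the cell containing $1-h$. Given $x=X-e_i$, there are at most $|A(x)|+1$ possible values of $h$. By Assumption 1 and (2), the event has probability at most $\varepsilon\,\mathbb E_{P_1}(|A|+1)\le(\lambda+1)\varepsilon$.

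3. **The vector $c(X,\xi)$ is replaced by $0$ for some $\xi$.** By (10), the expected number of active features with $C_j\ne0$ is $O(\varepsilon^{-2})$. Since $r_j^2\le4\min\{1,(w_j-\bar w)^2\}$, we also have $\operatorname{Var}r(X)=O(\varepsilon^{-2})$. Finally, $\mathbb E|Z(X)|\le1+\lambda$. By Markov's inequality, the event has probability at most $\varepsilon$.

4. **The failure event of Theorem 1 occurs for some $\xi$.** This has probability at most $6\lambda\varepsilon$.

5. **$|\hat J(X)-J(X)|\ge2$.** We have
$$|\hat J-J|\le\frac12+\frac1{2Q}+\Big|\sum_{j\notin T}(z_j/Q-4r_j)(X_j-\mathbb EX_j)\Big|.$$
The last sum has variance at most $k/Q^2\le\varepsilon/4$. By Chebyshev's inequality, the event has probability at most $\varepsilon$.

Take $x$ outside these events, and let $\sigma=\operatorname{sign}s(x)$. Since $\tilde s\le s$, excluding the first two events gives $\sigma\tilde s(x)\ge1$. The score $t(x,\xi)$ passed to Theorem 1 differs from $\tilde s(x)$ by at most $1/8+1/2$, so it has sign $\sigma$ for both values of $\xi$. Hence so does $t'(x,\xi)$.

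Write $t'(x,\xi)=t_0'(x)+2\xi a_1'$. Then $\sigma t_0'(x)>2a_1'$. Also $|\hat s(x)-t_0'(x)|=a_1'|\hat J(x)-J(x)|<2a_1'$. Therefore $\hat s(x)$ has sign $\sigma$.

The total error is $O(\ell^2\varepsilon)$. Running the construction with a small constant multiple of $\varepsilon/\ell^2$ in place of $\varepsilon$ proves the theorem. ∎

### 3.3 Tightness

Both factors in Theorem 2 are needed, and a single halfspace requires their product. The proofs for this section are in Appendix C.

**Theorem 3 (Lower Bound).** *There are absolute constants $c,C>0$ with the following property. For every integer $k\ge3$, every sufficiently small $\varepsilon$, and every $n\ge Ck^2/\varepsilon$, there is a halfspace all of whose $\varepsilon$-approximators on $B_k$ have weight at least $c\sqrt k\,2^{c/\sqrt\varepsilon}$. The same bound holds in the product setting, for a distribution on $O(k+\varepsilon^{-1/2})$ features.*

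On the uniform cube, De et al. (2014) obtain small weights by showing that a bounded function with nearly the same first moments as a halfspace must be close to it, at a rate independent of $n$. That statement is false for sparse product distributions.

**Proposition 1 (Failure of Robust Chow).** *For every integer $m\ge2$ there are $n\le16m$, a halfspace $f$, and a function $g:\{0,1\}^n\to[0,1]$ such that, for independent features of mean $1/m$,*
$$\mathbb Ef=\mathbb Eg,\qquad\|\mathbb E[(f-g)X]\|_2\le2^{-m},\qquad\mathbb E|f-g|\ge2^{-33}.$$

## 4 Conclusion and Limitations

Treating weight reduction as a post-processing problem gives the worst-case weight $\sqrt k\exp(\tilde\Theta(\varepsilon^{-1/2}))$ for every $k\ge3$, both on Hamming balls and under product distributions.

**Remaining Gaps.** The exponents of the two bounds differ by a factor $\log^9(1/\varepsilon)$, which we have not optimized. The ball result assumes $n\ge3k$. For fixed $k$ this loses nothing, since smaller $n$ allows exact representation with weight depending only on $k$. The product result is a worst case over the biases; on the uniform cube, the bound of De et al. (2014) is smaller.

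**Computation.** Theorem 2 is an existence statement. Our program has one constraint per certified input, and we do not analyze an efficient implementation.

## References

- T. V. Arak (1980). On the approximation by the accompanying laws of $n$-fold convolutions of distributions with nonnegative characteristic functions. *Theory Probab. Appl.* 25.
- E. Blais, R. O'Donnell, and K. Wimmer (2010). Polynomial regression under arbitrary product distributions. *Machine Learning* 80.
- A. De, I. Diakonikolas, V. Feldman, and R. Servedio (2014). Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM* 61.
- I. Diakonikolas and D. Kane (2019). Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications). *STOC*.
- I. Diakonikolas and R. Servedio (2013). Improved approximation of linear threshold functions. *Comput. Complexity* 22.
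- C.-G. Esseen (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.
- J. Håstad (1994). On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7.
- D. Hochbaum, N. Megiddo, J. Naor, and A. Tamir (1993). Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Math. Programming* 62.
- P. Long and R. Servedio (2014). On the weight of halfspaces over Hamming balls. *SIAM J. Discrete Math.* 28. Preliminary version: Low-weight halfspaces for sparse Boolean vectors, *ITCS* 2013.
- S. Muroga, I. Toda, and S. Takasu (1961). Theory of majority decision elements. *J. Franklin Inst.* 271.
- R. Servedio (2007). Every linear threshold function has a low-weight approximator. *Comput. Complexity* 16.
- I. Shkredov and S. Yekhanin (2011). Sets with large additive energy and symmetric sets. *J. Combin. Theory Ser. A* 118.
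- T. Tao and V. Vu (2009). Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.* 169.
- R. Xian and H. Zhao (2024). A unified post-processing framework for group fairness in classification. arXiv:2405.04025.

## A Omitted Proof for Section 2

*Proof of Lemma 1.* A minimal face of the feasible polyhedron is an affine space defined by tight constraints. Take independent equations for it, and complete them to a nonsingular square system by setting some coordinates to zero. The unique solution is feasible, and all rows still have the stated form.

The columns for $v$ have rank $M$. So the system splits as
$$A_1v+B_1\gamma=b_1,\qquad A_2v+B_2\gamma=b_2,$$
where $A_1$ is a nonsingular $M\times M$ matrix.

We claim that $2A_1^{-1}$ is an integer matrix with entries at most $4$ in absolute value. Join two variables if they occur in a common row of $A_1$. By nonsingularity, each connected component has as many rows as variables. Its rows therefore form a spanning tree, with coefficients $\pm1$, together with one extra row. Choose a root $o$ that occurs in the extra row.

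Now solve $A_1v=e_l$. The tree rows give $v_j=\pm v_o+\delta_j$ with $\delta_j\in\{0,\pm1\}$ and $\delta_o=0$. The extra row gives $hv_o=\delta$, with $\delta\in\{0,\pm1\}$ and $h\in\{\pm1,\pm2\}$. Hence $2v_j$ is an integer and $|v_j|\le2$, proving the claim.

Eliminating $v$ leaves the nonsingular integer system
$$\big(2B_2-A_2(2A_1^{-1})B_1\big)\gamma=2b_2-A_2(2A_1^{-1})b_1,$$
whose entries are at most $10MK$ in absolute value. By Cramer's rule, $\gamma=z/\Delta$, where $z$ is an integer vector, $\Delta$ is a positive integer, and $\|z\|_\infty,\Delta\le(10mMK)^m$.

Multiply $(v,\gamma)$ by $2\Delta$. The result is integral, and it remains feasible because $b\ge0$. Its entries are at most $4M(1+mK)(10mMK)^m\le(10mMK)^{m+1}$ in absolute value. ∎

## B Proof for Section 3.1

*Proof of Lemma 3(b).* Call a list *dissociated* if every signed sum with a nonzero coefficient has absolute value greater than $2$. We use two immediate facts. First, at most one subset of a dissociated list has its sum in a given interval of length $2$. Second, appending a number at distance more than $2$ from all signed sums keeps a list dissociated.

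By the choice of $\kappa$,
$$2\kappa e^{-2\kappa}\le(7/8)^\kappa\le\varepsilon/8 .$$

**Product setting.** Inequality (1), applied to the variables $w_jX_j$, gives (10) with $\bar w=0$.

Suppose no suitable list exists. Generate $X$ by first putting each $j$ in a set $S$ independently with probability $\nu_j=2p_j$, and then activating each member of $S$ with probability $1/2$. We can couple $S$ to contain $\kappa$ independent batches, each of which includes $j$ independently with probability $\nu_j/\kappa$.

Use these batches in turn to extend a dissociated list of weights. The features that extend the current list have intensity greater than $\lambda$, so a batch fails with probability at most $e^{-\lambda/\kappa}$. If all batches succeed, the conditional probability of $|s|\le1$ is at most $2^{-\kappa}$. Thus
$$\varepsilon\le\kappa e^{-\lambda/\kappa}+2^{-\kappa}\le\varepsilon/4,$$
a contradiction.

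**Ball setting.** If $2k\le\lambda$, take $\bar w=0$ and the empty list. So assume $k>\lambda/2=16\kappa^2$. By (11), there is an integer $h\in[k/2,k]$ with
$$P(|s|\le1\mid|X|=h)\ge\varepsilon/2.$$
Condition on $|X|=h$ for the rest of the proof.

Given disjoint pairs of features, call a pair *split* if exactly one of its members is active. Conditional on which pairs are split and on all coordinates outside the split pairs, the active members of the split pairs are independent and uniform.

*Proof of (10).* Sort the weights, let $\bar w=w_{\lceil n/2\rceil}$, and pair $l$ with $l+\lceil n/2\rceil$ for $l\le\lfloor n/2\rfloor$. Let $D_l$ be the difference of the weights in pair $l$. It is at least the distance of either weight from $\bar w$. Put
$$Y=\sum_{l\text{ split}}\min\{1,D_l^2\}.$$

Each pair is split with probability $q=2h(n-h)/(n(n-1))\ge2k/(3n)$. Therefore $\mathbb EY$ is at least one sixth of the left side of (10).

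Two given pairs are both split with probability at most
$$q^2\frac{n(n-1)}{(n-2)(n-3)}=q^2(1+O(1/n)).$$
Since $\mathbb EY\le n$, this gives $\operatorname{Var}Y=O(\mathbb EY)$. Apply Chebyshev's inequality to the event $Y<\mathbb EY/2$, and apply (1) conditionally on its complement. We get
$$\varepsilon/2\le O(1/\mathbb EY)+O(1/\sqrt{\mathbb EY}).$$
Hence $\mathbb EY=O(\varepsilon^{-2})$, which proves (10).

*Existence of the list.* It suffices to find a shift $w^*$ and a list of length less than $\kappa$ for which the features with $w_j-w^*$ at distance more than $2$ from all signed sums have intensity at most $\lambda$. We can then append $w^*-\bar w$ to the list.

Suppose there is no such choice. Then every choice leaves more than $\lambda n/(2k)\ge4\kappa$ such features.

Generate $X$ as a uniform $h$-subset of a uniform $2h$-subset $S$ of $[n]$. Since $2h\ge k$, we can couple $S$ to contain $k$ independent uniform draws from $[n]$. Divide these into $2\kappa$ batches of at least $k/(4\kappa)$ draws each.

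Use two batches at a time to add a pair to a family of disjoint pairs with dissociated differences. From the first batch, take any unused feature $i$. From the second, take an unused feature $j$ such that $w_j-w_i$ extends the list. In either batch, at least $\lambda n/(4k)$ features are acceptable. So each batch fails with probability at most $e^{-\lambda/(16\kappa)}=e^{-2\kappa}$.

Suppose all batches succeed, and reveal $X$ on the $\kappa$ pairs in turn. Each pair is split with conditional probability at least
$$\frac{2(h-2\kappa)^2}{(2h)^2}\ge\frac14.$$
By dissociation, the probability of $|s|\le1$ is then at most $\mathbb E\,2^{-\#\text{split pairs}}\le(7/8)^\kappa$. Thus
$$\varepsilon/2\le2\kappa e^{-2\kappa}+(7/8)^\kappa\le\varepsilon/4,$$
a contradiction. ∎

## C Proofs for Section 3.3

*Proof of Theorem 3.* Let $L=\lfloor c_1\varepsilon^{-1/2}\rfloor\ge1$, where $c_1$ is a small absolute constant chosen below. We begin with the ball setting.

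**The halfspace.** Create $4L+2$ *head classes* $(t,\pm)$, for $t=0,\dots,2L$, each containing $\lfloor n/(12kL)\rfloor$ features. Features in class $(t,\pm)$ have weight $\pm3^t$. Divide all but at most three of the other features into two *filler classes* of the same even size, with weights $\pm1/(2k)$. Leftover features have weight $0$, and $w_0=0$.

The uniform distribution on $B_k$ is within total variation distance $O(k^2/n)\le\varepsilon$ of the multiset formed by $k$ independent uniform draws from the head and filler classes. We work with independent draws, evaluating halfspaces by summing the drawn weights. Fix an $\varepsilon$-approximator with integer weights and constant term $\theta$. Its error in this model is at most $2\varepsilon$.

For $v\in\{0,\pm1\}^{2L+1}$ with $j\le3$ nonzero entries, let $E_v$ be the event that there is one draw from class $(t,\operatorname{sign}v_t)$ for each $t$ with $v_t\ne0$, and all other draws are fillers. These events are disjoint. A draw hits a given head class with probability between $1/(24kL)$ and $1/(11kL)$. Since $k\ge3$,
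$$\Pr(E_v)\ge c_2L^{-j}$$
for an absolute constant $c_2>0$.

Call $v$ *respected* if the conditional error is less than $1/16$ on both $E_v$ and $E_{-v}$. Choose $c_1$ so that $2\varepsilon<c_2L^{-2}/32$. Then every $v$ with at most two nonzero entries is respected. So are at least half of the $L$ vectors
$$e_{2i+2}-e_{2i+1}-e_{2i},\qquad 0\le i<L.\tag{12}$$

**Growth across scales.** Let $m_{t,\pm}$ be an integer median of the approximator's weights in class $(t,\pm)$, and put $A_t=m_{t,+}-m_{t,-}$.

Let $v$ be respected, with $\sum_t3^tv_t>0$. Then $f=1$ on $E_v$ and $f=0$ on $E_{-v}$. On either event, the approximator's score is $\theta$ plus at most four independent terms: the head weights and the total filler weight. The filler total has the same distribution on both events.

On $E_v$, all terms are at most their medians with probability at least $1/16$. Since the conditional error is smaller, $\theta$ plus the sum of the medians is positive. Symmetrically, the corresponding sum on $E_{-v}$ is nonpositive. Subtracting gives $\sum_tv_tA_t>0$.

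Applying this to $e_0$ and to $e_{t+1}-e_t$ shows that $0<A_0<A_1<\cdots$. Each respected vector in (12) gives $A_{2i+2}>2A_{2i}$. Therefore
$$A_{2L}\ge2^{L/2}A_0.\tag{13}$$

**The bottom scale.** We claim that the approximator gives no single weight to $3/4$ or more of the fillers. Otherwise, choose half of each filler class with that weight, and match the two halves. On $E_0$, exchanging every matched draw with its partner preserves both the distribution and the approximator's output.

Let $S_1$ and $S_2$ be the sums of the class signs of the unmatched and matched draws. The exchange replaces $S_1+S_2$ by $S_1-S_2$, so it changes $f$ whenever $|S_2|>|S_1|$. The variables $S_1$ and $S_2$ are exchangeable. Each of $S_1\pm S_2$ is a sum of $k\ge3$ independent uniform signs, so it vanishes with probability at most $3/8$. Hence $f$ changes with probability at least $1/8$. The conditional error on $E_0$ is then at least $1/16$, a contradiction.

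By the claim and (1), the total approximator weight $Y$ of $k-1$ independent fillers has all point probabilities $O(k^{-1/2})$. Since $e_0$ is respected,
$$\Pr(\theta+m_{0,+}+Y\le0)<\tfrac18,\qquad\Pr(\theta+m_{0,-}+Y>0)<\tfrac18 .$$
So with probability at least $3/4$, $Y$ lies in an interval containing $A_0$ integers. Thus $A_0=\Omega(\sqrt k)$. Some weight has absolute value at least $A_{2L}/2$, and (13) completes the ball case.

**Product setting.** Use one feature of mean $1/(12L)$ for each head class. Replace the fillers by $k'$ fair bits $y_l$, where $k'\in\{k-1,k\}$ is odd, and let them contribute $(\sum_ly_l-k'/2)/k'$ to the score. The means sum to at most $k$.

Let $E_v$ now specify exactly which head features are active. Again $\Pr(E_v)\ge c_2L^{-j}$ for an absolute constant $c_2$, and the proof of (13) is unchanged.

Suppose the approximator gives weight zero to $(k'+1)/2$ of the fair bits. Complementing these bits preserves its output. It changes the majority whenever $|S_2|>|S_1|$, where $S_2$ and $S_1$ are independent sums of $(k'+1)/2$ and $(k'-1)/2$ signs. Writing $S_2$ as an independent copy of $S_1$ plus one sign shows that this has probability at least $1/2$. The conditional error on $E_0$ would then be at least $1/4$, a contradiction.

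So more than half of the fair bits have nonzero integer weights. By (1), their weighted sum has point probabilities $O(k^{-1/2})$. We conclude as above. ∎

*Proof of Proposition 1.* Take disjoint index sets $I_0,\dots,I_m$ with $|I_t|=1+\lceil m2^{-t/3}\rceil$. Their total size is $N\le8m$. Give each index in $I_t$ weight $3^t$, and let $u_t\in\mathbb R^N$ be the uniform probability vector on $I_t$.

Define a measure $\mu$ on $\{0,\pm1\}^N$ as follows.

- Spread mass $1/4$ uniformly over the vectors $e_i$, $i\in I_0$.
- For each $t<m$, spread mass $2^{-t}/8$ uniformly over the vectors $e_i-e_j-e_l$, where $i\in I_{t+1}$ and $j,l$ are distinct members of $I_t$.

There are at least $m^32^{-t}/4$ vectors at level $t$ of the second kind. Hence $\mu(v)\le m^{-\|v\|_1}$ for every $v$. Every vector in the support has positive weighted sum, and telescoping gives
$$\sum_v\mu(v)v=\tfrac14u_0+\sum_{t<m}\tfrac{2^{-t}}8(u_{t+1}-2u_t)=\tfrac{2^{-m}}4u_m.\tag{14}$$

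Use $n=2N$ features $x_i^+,x_i^-$, and let $f(x)=\mathbf 1[\sum_iw_i(x_i^+-x_i^-)>0]$. Encode $v$ by its positive and negative parts, $x(v)=(v_+,v_-)$. For $v$ in the support of $\mu$, we have $f(x(v))=1$ and $f(x(-v))=0$. Both inputs have probability at least
$$(1-1/m)^{16m}m^{-\|v\|_1}\ge2^{-32}\mu(v).$$

Obtain $g$ from $f$ by subtracting $2^{-32}\mu(v)/P(x(v))$ at $x(v)$ and adding $2^{-32}\mu(v)/P(x(-v))$ at $x(-v)$. Then $g$ takes values in $[0,1]$, $\mathbb Ef=\mathbb Eg$, and $\mathbb E|f-g|\ge2^{-33}$. Finally, (14) gives
$$\mathbb E[(f-g)X]=2^{-34-m}(u_m,-u_m),$$
whose norm is at most $2^{-m}$. ∎
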